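# The Minimal Safe Radius of Data-Driven Wasserstein Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the ambiguity set of a Wasserstein distributionally robust chance constrained program (DRCCP) must be for its feasible points to satisfy the true chance constraint with prescribed confidence. One formula, based on a margin dimension of the unsafe sets, gives this radius for every continuous constraint function, every complete separable metric space and every sample size. It is exact up to a factor that depends only on the risk level, and only logarithmically. Up to the same factor, no data-driven method is less conservative in the worst case. We evaluate the formula for constraint functions that are piecewise affine, concave or convex in the uncertainty. Finally, we compare DRCCPs with the scenario approach. We show that their optimizers admit no guarantee in terms of the number of decision variables alone, even with two variables and linear constraints, and that a rounding step restores such a guarantee.

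## I. Introduction

Generator schedules, motion plans and control inputs must be fixed before the disturbances acting on them are revealed. A *chance constrained program* handles this by letting a constraint $F(x,\xi)\le 0$ fail with probability at most $\alpha$. When the law of $\xi$ is accessible only through $N$ samples, the classical remedies are the *scenario* [2]–[4] and *sample approximation* [5] approaches. For convex programs, scenario solutions have a distribution-free guarantee in which the problem enters only through the number $n$ of decision variables.

A *distributionally robust chance constrained program* (DRCCP) instead imposes the chance constraint on every distribution within Wasserstein distance $\theta$ of the empirical one. Hota, Cherukuri and Lygeros [1], Xie [6], and Chen, Kuhn and Wiesemann [7] derived reformulations and approximations of this model. The work [1] treats general constraint functions, and poses as an open problem the comparison of the finite sample guarantees of DRCCPs and scenario programs. Asymptotic consistency was later established in [8]. The finite sample question comes down to how small $\theta$ may be.

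The standard answer is to make the ball contain the true distribution [9], [10]. In dimension $m$ this can require a radius of order $N^{-1/m}$. Smaller radii are known to suffice for expectations of Lipschitz or smooth losses [11], [12], for compact classes of continuous losses with finite entropy integral [13], and for a single affine decision rule [14]. These results do not cover the indicator of a general unsafe set. Bounds with residual terms for the 0–1 loss appear in [15]. The recent work [16] certifies scenario decisions over balls centered at the true distribution, which is a different question. To our knowledge, matching necessary and sufficient conditions on the radius of a DRCCP have not been published.

**Summary of contributions:** Let $v(r)$ be the largest number of points that the unsafe sets can shatter with margin $r$, and let $\Delta$ be the largest relevant distance to an unsafe set. Our main result, Theorem III.3, states that the minimal safe radius $\theta^\star$ for the $p$-Wasserstein distance and confidence $1-\beta$ satisfies

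$$(\theta^\star)^p\asymp\sup_{0<r<\Delta} r^p\min\Big\{\alpha,\sqrt{\alpha\,\big(v(r)+\log(1/\beta)\big)/N}\Big\},$$

up to a factor $O(\log(1/\alpha))$. Thus a single scale determines the radius, with no entropy integral and no logarithm of $N$. We then show that the DRCCP with such a radius is minimax optimal among all data-driven rules, and obtain rates for the classes of constraint functions studied in [1]. Lastly, we prove that exact DRCCP optimizers can overfit on instances where the scenario approach is safe, and we show how to prevent this.

**Notation:** We write $a_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. The symmetric difference of sets is $\triangle$, and $\mathcal P(S)$ is the set of Borel probability measures carried by $S$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript $m$ allows dependence on $m$.

## II. Technical Preliminaries

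### A. Wasserstein chance constraints

Let $(\Xi,d)$ be a complete separable metric space, $X\subseteq\mathbb R^n$ a Borel set, $F:X\times\Xi\to\mathbb R$ continuous, and $p\in[1,\infty)$. No convexity is assumed unless stated. The samples $\widehat\xi_1,\dots,\widehat\xi_N$ are drawn independently from an unknown $\mathbb P\in\mathcal P(S)$, where $S\subseteq\Xi$ is closed. Their empirical distribution is $\widehat{\mathbb P}_N$. Define

$$U_x:=\{\xi: F(x,\xi)>0\},\qquad D(x,\xi):=\inf_{\zeta\in U_x}d(\xi,\zeta),\qquad G:=D^p .$$

For $\theta>0$, the DRCCP minimizes a linear cost over

$$\widehat X_{\mathtt{DCP}}(\theta):=\{x\in X:\ \mathbb Q(U_x)\le\alpha\ \text{ whenever }\ W_p(\mathbb Q,\widehat{\mathbb P}_N)\le\theta\}.$$

The *transport margin* of $x$ under a distribution $\mu$ is

$$R_\mu(x):=\int_0^\infty\big(\alpha-\mu\{G(x,\cdot)<s\}\big)_+\,ds=\sup_{t\ge0}\big\{\alpha t-\mathbb E_\mu[(t-G(x,\cdot))_+]\big\}.\tag{1}$$

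We write $\widehat R$ when $\mu=\widehat{\mathbb P}_N$. The next fact is due to [1], [6], [7]. We include the argument to cover general $\Xi$.

**Lemma II.1** *(Exact reformulation):* $x\in\widehat X_{\mathtt{DCP}}(\theta)$ if and only if $\widehat R(x)\ge\theta^p$.

*Proof.* Both statements hold if $U_x=\emptyset$. Otherwise, the infimal cost $\rho(a)$ of placing mass at least $a$ in $U_x$ is obtained by moving the nearest mass first. It equals the integral in (1) with $a$ in place of $\alpha$. So $\rho$ is continuous, and strictly increasing where it is positive. If $\rho(\alpha)\ge\theta^p$, then $\rho(a)>\theta^p$ for all $a>\alpha$. If $\rho(\alpha)<\theta^p$, then $\rho(a)<\theta^p$ for some $a>\alpha$. ∎

The function $D$ is upper semicontinuous. The events below of the form "there exists $x$" are therefore projections of Borel sets, and so are universally measurable.

We use two facts about a binomial variable $Z$ with parameters $N$ and $a$. First, $\Pr(Z\ge\lfloor Na\rfloor)\ge1/2$ [21]. Second, $\Pr(Z\le Na)\ge1/4$ if $a\le1/4$ [22].

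### B. Partial concepts

A *partial concept* on a finite set $V$ is a map $h:V\to\{0,1,*\}$, and its domain is $\{h\ne *\}$ [17]. A class $\mathcal H$ shatters a subset of $V$ if it realizes every 0–1 pattern on it. Its VC dimension is the largest size of a shattered set. For $T\subseteq V$, let $\operatorname{err}(T,h)$ count the points of the domain of $h$ where $\mathbb 1_T\neq h$.

**Theorem II.2** *(One-inclusion predictor [18], [17]):* Let $\mathcal H$ have VC dimension at most $v$. For each $q$ there is a map from labeled $q$-tuples to functions $V\to\{0,1\}$ with the following property. Let $h\in\mathcal H$, and let $w$ be a distribution on its domain. If the tuple is drawn from $w^q$ and labeled by $h$, then the expected $w$-measure of the set where the output differs from $h$ is at most $v/(q+1)$.

The next lemma boosts this predictor, as in [17]. Approximations of the same size appear in [19], and we claim no novelty for it.

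**Lemma II.3** *(Random approximation of partial concepts):* Let $\mathcal H$ have VC dimension at most $v$ and let $\delta\in(0,1/2]$. There is a distribution $\pi$ on the subsets of $V$ such that

$$\pi\{T:\operatorname{err}(T,h)\le\delta|V|\}\ge\exp\big(-Cv\log^2(1/\delta)\big)\qquad\text{for all }h\in\mathcal H .$$

*Proof.* If $v=0$, one set agrees with all of $\mathcal H$. Otherwise put $q=8v$ and $\tau=\lceil9\log(1/\delta)\rceil$. Apply the predictor to $\tau$ independent $q$-tuples of uniform points with uniform labels. Let $\pi$ be the law of the majority vote.

Fix $h$. We may assume that its domain has more than $\delta|V|$ points. Give these points weight one, and double the weight of a point whenever a predictor errs on it. The normalized weights $w$ before any round are at most $2^\tau/(\delta|V|)$. Hence a uniform labeled point equals $(z,h(z))$ with probability at least $\delta2^{-\tau-1}w(z)$. By Theorem II.2 and Markov's inequality, the next predictor has $w$-error at most $1/4$ with conditional probability at least $\frac12(\delta2^{-\tau-1})^q$.

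This happens in every round with probability at least $\exp(-Cv\log^2(1/\delta))$. The final total weight is then at most $(5/4)^\tau|V|$, while each error of the majority has weight at least $2^{\tau/2}$. The claim follows from $(5/(4\sqrt2))^\tau\le\delta$. ∎

## III. Minimal Safe Radius and Its Characterization

From now on, $\alpha\in(0,1/4]$ and $\beta\in(0,1/20]$.

**Definition III.1** *(Safe rules and radii):* A *rule* measurably assigns a set $\widehat X\subseteq X$ to the samples. It is *safe* if

$$\mathbb P^N\{\mathbb P(U_x)\le\alpha\text{ for all }x\in\widehat X\}\ge1-\beta\qquad\text{for every }\mathbb P\in\mathcal P(S).$$

The *minimal safe radius* $\theta^\star$ is the infimum of the $\theta>0$ for which $\widehat X_{\mathtt{DCP}}(\theta)$ is safe.

A safe radius covers every cost function and every inner approximation of the DRCCP, including the CVaR approximation of [1].

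**Definition III.2** *(Margin dimension):* A finite set $Z\subseteq S$ is *$r$-shattered* if for each $J\subseteq Z$ there is $x\in X$ with $J\subseteq U_x$ and $D(x,z)\ge r$ for all $z\in Z\setminus J$. The *margin dimension* $v(r)$ is the supremum of the sizes of such sets.

Only decisions in $X_S:=\{x:U_x\cap S\ne\emptyset\}$ can violate the chance constraint. Put

$$\Delta:=\sup\{D(x,z):x\in X_S,\ z\in S\}\le\operatorname{diam}S .$$

We assume $0<\Delta<\infty$. Every radius is safe if $X_S=\emptyset$ or $\Delta=0$, and the argument of Section IV shows that none is safe if $\Delta=\infty$. For $\lambda\ge1$ define

$$\Phi(\lambda):=\sup_{0<r<\Delta}r^p\min\Big\{\alpha,\sqrt{\alpha\,\big(\lambda v(r)+\log(1/\beta)\big)/N}\Big\}.$$

**Theorem III.3** *(Characterization of the minimal safe radius):* There are absolute constants $c,C>0$ such that, for all $\Xi,S,X,F,p$ and $N$,

$$c\,\Phi(1)\ \le\ (\theta^\star)^p\ \le\ C\,\Phi\big(\log^2(1/\alpha)\big)\ \le\ C\log(1/\alpha)\,\Phi(1).$$

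*Proof.* The last inequality is immediate, and the first is proved in Section IV. We prove the second. Put $k:=\alpha N$ and $M:=N\Phi(\log^2(1/\alpha))$. For $j\ge1$ let

$$r_j:=2^{-j/p}\Delta,\qquad\kappa_j:=v(r_j)\log^2(1/\alpha)+\log(1/\beta)+j,\qquad y_j:=\kappa_j/k .$$

The $y_j$ are nondecreasing. Call $j$ *resolved* if $y_j\le1$. Since $\log(1/\beta)\ge1$ and $r_j^p\sqrt j\le r_1^p$, we have

$$k\,r_j^p\min\{1,y_j\}^{1/2}\le2M.\tag{2}$$

Let $\mathcal E$ be the event that some $x$ has $\mathbb P(U_x)>\alpha$ and $N\widehat R(x)>C_0M$. By Lemma II.1, it suffices to show that $\Pr(\mathcal E)\le\beta$ for an absolute constant $C_0$.

*Step 1: Symmetrization.* Draw a second sample of size $N$. Let $\mathcal E'$ be the event that some $x\in X_S$ has $N\widehat R(x)>C_0M$ and at least $\lfloor k\rfloor$ points of the second sample in $U_x$. The first binomial fact gives $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

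Fix the $2N$ points, grouped in $N$ pairs, and let $V$ be their index set. Independent fair coins send one index of each pair to the data set $A$ and the other to the second sample $B$. It suffices to show that $\mathcal E'$ has probability at most $\beta/2$ over the coins. For $T\subseteq V$ put $Y(T):=|T\cap B|-|T\cap A|$. Hoeffding's inequality gives

$$\Pr\big\{Y(T)-Y(T')>2\sqrt{u\,|T\triangle T'|}\big\}\le e^{-u}.\tag{3}$$

*Step 2: Random nets.* Let $h_{x,j}$ be the partial concept on $V$ that equals $1$ on $U_x$, equals $0$ where $D(x,\cdot)\ge r_j$, and equals $*$ elsewhere. As $x$ varies, these form a class of VC dimension at most $v(r_j)$.

For resolved $j$ and $l\ge0$, apply Lemma II.3 to this class with $\delta=\alpha2^{-l-1}$, and let $\varepsilon_{j,l}$ be the lower bound in the lemma. Let $\mathcal T_{j,l}$ consist of $\emptyset$ and $\lceil(j+l+2)/\varepsilon_{j,l}\rceil$ independent draws from $\pi$, made independently of the coins. Then

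$$\log|\mathcal T_{j,l}|\le C\Lambda_{j,l},\qquad\text{where }\ \Lambda_{j,l}:=\kappa_j(1+l)^2 .$$

For a fixed $x$, with probability at least $1-\sum_{j,l}e^{-j-l-2}\ge1/2$, every net contains a set $T_{j,l}$ with

$$\operatorname{err}(T_{j,l},h_{x,j})\le k2^{-l}.\tag{4}$$

Note that $\Lambda_{j,l}\ge\log(1/\beta)+j+l$. By (3) and a union bound, with probability at least $1-\beta/4$,

$$Y(T)-Y(T')\le C\sqrt{|T\triangle T'|\,(\Lambda_{j,l}+\Lambda_{j',l'})}\tag{5}$$

for all $T\in\mathcal T_{j,l}$, all $T'\in\mathcal T_{j',l'}$ and all pairs of nets.

On $\mathcal E'$, choose a witness $x$ as a function of the coins alone. Conditionally on the coins, (4) holds for this $x$ with probability at least $1/2$. We show below that (4) and (5) force $N\widehat R(x)\le C_0M$, contrary to the choice of $x$. It follows that $\frac12\Pr(\mathcal E')\le\beta/4$, as required.

*Step 3: One scale.* Put $A_j:=\{i\in A:D(x,\widehat\xi_i)<r_j\}$ and $g_j:=(k-|A_j|)_+$. Since $x\in X_S$, the integrand in (1) vanishes for $s>\Delta^p$. It is nonincreasing in $s$, so

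$$N\widehat R(x)\le\sum_{j\ge1}g_j\,r_j^p.\tag{6}$$

Let $j_0$ be the first index with $g_j>0$. If there is none, we are done. Choose a set $B_0\subseteq B$ of exactly $\lfloor k\rfloor$ indices whose points lie in $U_x$. For $j\ge j_0$ put $W_j:=B_0\cup A_j$. Since $|A_j|\le|A_{j_0}|<k$,

$$|W_j|\le2k,\qquad Y(W_j)\ge0,\qquad g_j\le Y(W_j)+1,\qquad|W_j\triangle W_{j_0}|\le g_j.\tag{7}$$

Each index in $T\triangle W_j$ contributes $\pm1$ to $Y(T)-Y(W_j)$. It contributes $-1$ only if it lies in $B_0\setminus T$ or in $T\cap(A\setminus A_j)$. In both cases $T$ disagrees with $h_{x,j}$ at a point of its domain. Hence

$$|T\triangle W_j|\le Y(T)-Y(W_j)+2\operatorname{err}(T,h_{x,j}).\tag{8}$$

This controls $T$ even where $h_{x,j}$ is undefined.

Let $j\ge j_0$ be resolved, put $l_j:=\lceil\log_2(1/y_j)\rceil$, and let $0\le l\le l_j$. Write $s:=|T_{j,l}\triangle W_j|$. By (4), (7), (8), and (5) with $T'=\emptyset$,

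$$s\le C\sqrt{(2k+s)\Lambda_{j,l}}+2k2^{-l},\qquad\text{so}\qquad s\le C\big(\sqrt{k\Lambda_{j,l}}+\Lambda_{j,l}+k2^{-l}\big).$$

As $y_j\le2^{1-l}$, this gives

$$|T_{j,l}\triangle W_j|\le Ck(1+l)^22^{-l/2}\le Ck\,2^{-2l/5}.\tag{9}$$

Write $T_j:=T_{j,l_j}$. Applying (5) along the chain $\emptyset,T_{j,0},\dots,T_{j,l_j}$, we obtain

$$Y(T_j)\le C\sqrt{k\kappa_j}\sum_{l\ge0}(1+l)2^{-l/5}\le Ck\,y_j^{1/2}.\tag{10}$$

Since $\operatorname{err}(T_j,h_{x,j})\le\kappa_j$, (7) and (8) yield

$$g_j\le Y(T_j)+3\kappa_j\le Ck\,y_j^{1/2}.\tag{11}$$

*Step 4: Comparison across scales.* Let $j\ge j_0$ be resolved. Then $j_0$ is resolved and $y_{j_0}\le y_j$. By (9), (7) and (11),

$$|T_j\triangle T_{j_0}|\le|T_j\triangle W_j|+g_j+|W_{j_0}\triangle T_{j_0}|\le Ck\,y_j^{2/5}.$$

Both $\Lambda_{j,l_j}$ and $\Lambda_{j_0,l_{j_0}}$ are at most $Ck\,y_j^{4/5}$. Hence (5) gives $Y(T_j)\le Y(T_{j_0})+Ck\,y_j^{3/5}$. Combining this with (10) at $j_0$ and the first inequality in (11),

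$$g_j\le Ck\min\{1,y_{j_0}\}^{1/2}+Ck\min\{1,y_j\}^{3/5}.\tag{12}$$

This also holds for unresolved $j\ge j_0$, because $g_j\le k$.

Insert (12) into (6). Since $\sum_{j\ge j_0}r_j^p=2r_{j_0}^p$, the first terms contribute at most $CM$ by (2). For the second terms put $u_j:=kr_j^p/(2M)$. By (2),

$$k\,r_j^p\min\{1,y_j\}^{3/5}\le2M\min\{u_j,\,u_j^{-1/5}\}.$$

The $u_j$ form a geometric sequence with ratio $1/2$, so these terms also sum to at most $CM$. Thus $N\widehat R(x)\le C_0M$ for an absolute constant $C_0$. ∎

In particular, $\theta^\star\to0$ as $N\to\infty$ exactly when $v(r)$ is finite for every $r>0$.

**Remark III.4** *(Comparison with learning theory):* Symmetrization and chaining are classical, and related logarithm-free bounds at a single scale appear in [19], [20]. A Wasserstein constraint involves all scales at once. Summing (11) over $j$ would give an entropy integral, which loses a factor $\log N$ already when $v(r)\asymp r^{-2}$ and $p=1$. The exponent $3/5>1/2$ in (12) is what replaces the integral by a supremum. •

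## IV. Lower Bound and Minimax Optimality of DRCCPs

The lower bound comes from a limitation shared by all safe rules. Its proof follows the standard testing method.

**Lemma IV.1** *(Every safe rule rejects a feasible decision):* There is an absolute constant $c\in(0,1/8]$ with the following property. Let $0<r<\Delta$ and

$$\eta:=c\min\Big\{1,\sqrt{\big(v(r)+\log(1/\beta)\big)/(\alpha N)}\Big\}.$$

For every safe rule there are $\mathbb P\in\mathcal P(S)$ and $x\in X_S$ such that

$$\mathbb P\{D(x,\cdot)<r\}\le(1-\eta)\alpha\tag{13}$$

and $\mathbb P^N\{x\in\widehat X\}<1/4$.

*Proof.* Suppose that (13) always implies $\mathbb P^N\{x\in\widehat X\}\ge1/4$, and put $k=\alpha N$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$\mathbb P^N(E)^2\le\mathbb Q^N(E)\exp\big(N\chi^2(\mathbb P\|\mathbb Q)\big).\tag{14}$$

Since $r<\Delta$, there are $x\in X_S$ and $z_0,z_1\in S$ with $z_1\in U_x$ and $D(x,z_0)\ge r$. Let $\mathbb P$ and $\mathbb Q$ give $z_1$ the masses $(1-\eta)\alpha$ and $(1+\eta)\alpha$, and give the rest to $z_0$. Then $\chi^2(\mathbb P\|\mathbb Q)\le8\alpha\eta^2$, and $x$ violates the chance constraint under $\mathbb Q$. So (14) gives $1/16\le\beta e^{8k\eta^2}$. As $\beta\le1/20$,

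$$\log(1/\beta)\le Ck\eta^2.\tag{15}$$

Next take an $r$-shattered set consisting of a point $z_0$ and $q\ge1$ pairs. Each $\sigma\in\{0,1\}^q$ selects one point per pair. Let $x_\sigma$ be a decision realizing this selection. Let $\mathbb P_\sigma$ give mass $(1-\eta)\alpha/q$ to each selected point, mass $(1+3\eta)\alpha/q$ to its partner, and the rest to $z_0$. Let $\mathbb Q$ be the average of the $\mathbb P_\sigma$. Again $\chi^2(\mathbb P_\sigma\|\mathbb Q)\le8\alpha\eta^2$.

Under $\mathbb P_\sigma$, the decision $x_\sigma$ satisfies (13). The decision $x_{\sigma'}$ satisfies the chance constraint only if $\sigma'$ is within Hamming distance $q/4$ of $\sigma$. Let $\widehat\sigma$ be the first $\sigma'$ with $x_{\sigma'}\in\widehat X$, or a fixed vector if there is none. Let $E_\sigma$ be the event that $\widehat\sigma$ is within distance $q/4$ of $\sigma$.

Then $\mathbb P_\sigma^N(E_\sigma)\ge1/4-\beta\ge1/5$. By Hoeffding's inequality, the average of $\mathbb Q^N(E_\sigma)$ over $\sigma$ is at most $e^{-q/8}$. Hence (14) gives $q/8\le8k\eta^2+\log25$.

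This holds for every $q\ge1$ with $2q+1\le v(r)$. Together with (15), it shows that $v(r)+\log(1/\beta)\le Ck\eta^2$. This is false when $c$ is small enough. ∎

*Proof of the lower bound in Theorem III.3.* Let $\theta^p\le\alpha\eta r^p$. If (13) holds, then with probability at least $1/4$, at most $(1-\eta)\alpha N$ samples have $D(x,\cdot)<r$. In that case $\widehat R(x)\ge\alpha\eta r^p$, so $x\in\widehat X_{\mathtt{DCP}}(\theta)$. By Lemma IV.1, $\theta$ is not safe. Now take the supremum over $r$. ∎

The quantity $R_{\mathbb P}(x)$ is the transport cost that separates $x$ from true infeasibility. We measure the conservatism of a rule by how large it must be before the rule accepts $x$.

**Theorem IV.2** *(Minimax optimality):*

(i) For every safe rule there are $\mathbb P\in\mathcal P(S)$ and $x\in X_S$ with $R_{\mathbb P}(x)\ge c\,\Phi(1)$ and $\mathbb P^N\{x\in\widehat X\}<1/4$.

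(ii) Let $\theta^p\ge3\Phi(1)$. For every $\mathbb P\in\mathcal P(S)$, each $x\in X_S$ with $R_{\mathbb P}(x)\ge2\theta^p$ belongs to $\widehat X_{\mathtt{DCP}}(\theta)$ with probability at least $1-\beta$.

*Proof.* Part (i) follows from Lemma IV.1, since (13) implies $R_{\mathbb P}(x)\ge\alpha\eta r^p$.

For (ii), put $b=\log(1/\beta)$. If $b>\alpha N$, then $\Phi(1)=\alpha\Delta^p\ge R_{\mathbb P}(x)$ and there is nothing to prove. Otherwise let $t$ be the largest number with $\mathbb P\{G(x,\cdot)<t\}\le\alpha$. It is at most $\Delta^p$ and attains the supremum in (1) for $\mathbb P$. The variable $(t-G)_+$ lies in $[0,\Delta^p]$ and has second moment at most $\alpha\Delta^{2p}$. By Bernstein's inequality, with probability at least $1-\beta$,

$$\widehat R(x)\ge R_{\mathbb P}(x)-\Delta^p\big(\sqrt{2\alpha b/N}+b/N\big)\ge R_{\mathbb P}(x)-3\Phi(1)\ge\theta^p.\qquad∎$$

Hence the DRCCP with $\theta^p=C\log(1/\alpha)\Phi(1)$ is safe, and its worst-case conservatism is within a factor $O(\log(1/\alpha))$ of that of the best safe rule.

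## V. Safe Radii for Several Classes of Constraint Functions

In this section $\Xi=\mathbb R^m$ with the Euclidean distance, and $S$ is the unit ball. The symbols $\lesssim$ and $\asymp$ hide factors depending on $\alpha$, $\beta$ and $p$.

We have $\min\{1,y\}^{1/2}\le y^\gamma$ for $\gamma=\min\{1/2,p/s\}$. So Theorem III.3 gives, for $a\ge1$,

$$v(r)\le ar^{-s}\text{ on }(0,2]\quad\Longrightarrow\quad\theta^\star\lesssim(a/N)^{1/\max\{2p,s\}}.\tag{16}$$

It also gives

$$\theta^\star\gtrsim\Delta N^{-1/(2p)},\qquad\text{and}\qquad\theta^\star\gtrsim r\ \text{ whenever }v(r)>N.\tag{17}$$

### A. $F$ Piecewise Affine in Uncertainty

**Proposition V.1** *(Dimension-free radius):* Let $F(x,\xi)=\max_{i\in[K]}\{a_i(x)^\top\xi+b_i(x)\}$ with continuous $a_i,b_i$. Then, regardless of $m$, $n$ and $X$,

$$\theta^\star\lesssim\big(K\log(2K)/N\big)^{1/(2p)}.$$

If $K\le\min\{m,N\}$, some such $F$ has $\theta^\star\gtrsim(K/N)^{1/(2p)}$.

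*Proof.* We show that $v(r)\le CK\log(2K)/r^2$; compare the bounds for polyhedra with margin in [24]. Let $Z$ be $r$-shattered with $|Z|=v$, and let $x$ realize a subset $J\ne Z$.

Each of the $K$ unsafe halfspaces $H$ that meets $Z$ separates $Z\cap H$ from $Z\setminus J$ with a gap $r$. Apply the perceptron theorem [23] to the vectors $(z,1)$. It gives an affine function that is positive on $Z\cap H$ and negative on $Z\setminus J$, whose coefficient vector is a sum of at most $t=\lceil16/r^2\rceil$ vectors $\pm(z,1)$. The set $J$ is the union of the positive sets in $Z$ of at most $K$ such functions. Therefore

$$2^v-1\le\binom{2v+t}{t}^K\le\big(e(1+2v/t)\big)^{tK}.$$

This gives $v\le CtK\log(2K)$, and (16) applies.

For the lower bound take $F=\max_i(\xi_i-x_i)$ and $X=[1/2,2]^K$. The first $K$ unit vectors are $1/2$-shattered. ∎

### B. $F$ Concave or Convex in Uncertainty

**Proposition V.2** *(Exact rate under concavity or convexity):* Let $m\ge2$. Over all problems with $F$ concave in $\xi$, and likewise over all problems with $F$ convex in $\xi$,

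$$\sup\theta^\star\asymp_m N^{-1/\max\{2p,\,(m-1)/2\}}.$$

*Proof.* Let $Z$ be $r$-shattered. Each $z\in Z$ has distance at least $r$ from the convex hull of $Z\setminus\{z\}$. For concave $F$ this follows by taking $J=Z\setminus\{z\}$, since $U_x$ is convex. For convex $F$ take $J=\{z\}$. The closed convex complement of $U_x$ then contains the balls of radius $r$ around the other points, but not $z$.

So there are unit vectors $u_z$ with $u_z^\top(z-z')\ge r$ for all $z'\ne z$. Following Dudley's construction [25], let $y_z=z+t_zu_z$ with $t_z\ge1$ and $\|y_z\|=2$. Then

$$(y_z-y_{z'})^\top(z-z')\ge\|z-z'\|^2+2r\ge\sqrt{8r}\,\|z-z'\|.$$

The points $y_z$ are thus $\sqrt{8r}$-separated on a sphere of radius $2$. Hence $v(r)\le C_mr^{-(m-1)/2}$, and (16) applies.

For the converse let $r=c_mN^{-2/(m-1)}$. The unit sphere contains a set $Z$ of $N+1$ points with pairwise inner products at most $1-2r$. With $x_z\in[1-r,1+r]$, both $\max_{z\in Z}(z^\top\xi-x_z)$ and its negative $r$-shatter $Z$. Apply (17) to these functions and to $F=\xi_1$. ∎

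### C. $F$ Continuous in Uncertainty

**Proposition V.3** *(Exact rate without structure):* Over all problems, $\sup\theta^\star\asymp_m N^{-1/\max\{2p,m\}}$.

*Proof.* An $r$-shattered set is $r$-separated, so $v(r)\le C_mr^{-m}$. Conversely, any $2r$-separated set $Z\subseteq S$ is $r$-shattered by $F=\max_{z\in Z}(x_z-\|\xi-z\|)$ with $x_z\in[0,r]$. Apply (16) and (17) as before. ∎

For $m=2$ and $p=1$ this rate is $N^{-1/2}$. For the uniform law on a square, $W_1(\mathbb P,\widehat{\mathbb P}_N)$ has order $\sqrt{\log N/N}$ [26]. So even without structure, a ball that typically misses $\mathbb P$ can be safe.

The table lists the worst-case orders for $p=1$ and $m\ge5$.

| Dependence of $F$ on $\xi$ | Minimal safe radius |
|---|---|
| maximum of $K\le\min\{m,N\}$ affine functions | between $\sqrt{K/N}$ and $\sqrt{K\log(2K)/N}$ |
| concave or convex | $N^{-2/(m-1)}$ |
| continuous | $N^{-1/m}$ |

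## VI. Comparison with the Scenario Approach

The results above concern all feasible points, whereas scenario theory concerns the optimizer of a convex program. For $n=2$, the scenario optimizer has violation probability above $\alpha$ with probability at most $(1-\alpha)^N+N\alpha(1-\alpha)^{N-1}$, whatever the margin dimension [3]. The optimizer of a DRCCP has no such property.

**Theorem VI.1** *(No scenario-type guarantee for DRCCPs):* Let $\Xi$ and $S$ be as in Section V. Let $\alpha N>1$, $\theta>0$ and $\tau:=\theta/\alpha^{1/p}$. Suppose that the unit sphere contains points $z_0,\dots,z_q$, with $q\ge N$, whose pairwise inner products are less than $1-\tau$. Then there are a convex polygon $X\subset\mathbb R^2$, a finite maximum $F$ of functions affine in $x$ and affine in $\xi$, and $\mathbb P\in\mathcal P(S)$ such that:

(i) some interior point $\bar x$ of $X$ satisfies $F(\bar x,\cdot)<0$ on $S$;

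(ii) with probability at least $1/e$, the set $\widehat X_{\mathtt{DCP}}(\theta)$ is nonempty and each of its points satisfies

$$\mathbb P(U_x)\ge\Big(1-\frac1N\Big)\Big(1-\frac{N-1}{q}\Big).$$

*Proof.* Put $k=\alpha N$, and choose $\gamma>0$ with $1-z_i^\top z_j\ge\tau+2\gamma$ for $i\ne j$. Define

$$\psi(x):=x_1^p+(k-1)x_2^{-p}.$$

The curve $\psi=k\tau^p$ contains an arc on which $0<x_1<\tau<1/x_2<\tau+\gamma$. Pick distinct points $x^J$ on this arc, one for each $J\subseteq[q]$ with $|J|=N-1$. Let $X$ be their convex hull.

These points have distinct second coordinates, and $x_2^{-p}$ is strictly convex. Hence they are the vertices of $X$, and $\psi<k\tau^p$ on the rest of $X$. Choose affine functions $\sigma_J$ with $\sigma_J(x^J)=-\gamma$ and $\sigma_J\ge\tau+\gamma$ at all other vertices. Let $F$ be the maximum of the functions

$$z_0^\top\xi-1-x_1,\qquad x_2(z_j^\top\xi-1)-1\quad(j\in[q]),\qquad z_j^\top\xi-1-\sigma_J(x)\quad(\text{all }J,\ j\in[q]\setminus J).$$

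Every $\sigma_J$ is positive at the average of the vertices, which proves (i).

Let $\mathbb P$ give mass $1/N$ to $z_0$ and spread the rest evenly over $z_1,\dots,z_q$. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one sample equals $z_0$. Assume this event.

Every $x\in X$ has $D(x,z_0)\le x_1$ and $D(x,z_j)\le1/x_2$ for $j\in[q]$. Therefore $N\widehat R(x)\le\psi(x)$. Since $N\theta^p=k\tau^p$, only vertices can be feasible. At the vertex $x^J$, every $z_j$ with $j\in[q]\setminus J$ is unsafe. This gives the stated violation probability.

Finally, let $J$ contain the indices of the other $N-1$ samples. At $x^J$, the point $z_i$ has distance at least $\tau+\gamma$ from every unsafe halfspace with normal $z_j\neq z_i$. So $D(x^J,z_0)=x_1^J$ and $D(x^J,z_j)=1/x_2^J$ for $j\in J$. Thus $N\widehat R(x^J)=\psi(x^J)=N\theta^p$, and $x^J$ is feasible. ∎

With $q=2N$ the violation probability exceeds $\alpha$, and the required points exist whenever $\theta\le c_m\alpha^{1/p}N^{-2/(m-1)}$. For $m\ge4p+1$, the rate of Proposition V.2 is therefore exact even for the optimizers of two-variable programs with linear constraints.

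If $\tau<1$ and $m>8\log N/(1-\tau)^2$, normalized random sign vectors give $q=N^2$. The DRCCP optimizer then violates the constraint with probability at least $1-2/N$, while the scenario bound applies to the same instance.

The example has exponentially many rows, and this is unavoidable. With $n=2$ and $K$ rows, $v$ points determine $vK$ lines in the decision plane and so $O(v^2K^2)$ patterns. Hence $v(r)\le C\log(2K)$, and by Theorem III.3 a fixed radius can fail only when $N=O(\log 2K)$.

The example also relies on very fine differences between distances. Rounding them makes the compression argument of [2] available again.

**Proposition VI.2** *(Rounding restores a scenario-type guarantee):* In the setting of Section II, let $X$ be compact and convex, $F$ convex in $x$, and $\operatorname{diam}S\le\delta$. For $L\in\mathbb N$ put $s=(2\delta)^p/L$. Define $\widetilde R$ as $\widehat R$ with $G$ replaced by $s\min\{L,\lfloor G/s\rfloor\}$, and let $\widetilde X:=\{x\in X:\widetilde R(x)\ge\theta^p\}$. If $\theta^p+\alpha s\le\alpha\delta^p$, then

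$$\widehat X_{\mathtt{DCP}}\big((\theta^p+\alpha s)^{1/p}\big)\subseteq\widetilde X\subseteq\widehat X_{\mathtt{DCP}}(\theta).$$

Suppose in addition that

$$\theta^p\ge(2\delta)^p\big(\sqrt{2\alpha u/N}+\alpha n/N\big),\qquad u:=n\log(NL+1)+\log(1/\beta).$$

Then, with probability at least $1-\beta$, either $\widetilde X$ is empty or its cost minimizer $\tilde x$, with ties broken lexicographically, satisfies $\mathbb P(U_{\tilde x})\le\alpha$.

*Proof.* Clearly $\widetilde R\le\widehat R$. If all $D(x,\widehat\xi_i)$ are at most $2\delta$, then $\widetilde R(x)\ge\widehat R(x)-\alpha s$. Otherwise they all exceed $\delta$, and $\widetilde R(x)\ge\alpha(\delta^p-s)\ge\theta^p$. This proves the inclusions.

For $i\in[N]$ and $j\in[L]$, the set $\{x\in X:G(x,\widehat\xi_i)\ge js\}$ requires $F(x,\cdot)\le0$ on an open ball. It is therefore compact and convex. The set $\widetilde X$ is a finite union of intersections of these sets. By Helly's theorem, $\tilde x$ is the minimizer over an intersection of at most $n$ of them. This leaves at most $(NL+1)^n$ candidates, each determined by at most $n$ samples.

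A candidate $x$ in $\widetilde X$ has at most

$$\alpha N-N\theta^p/(2\delta)^p\le\alpha(N-n)-\sqrt{2\alpha Nu}$$

samples in $U_x$. Condition on the samples that determine $x$. If $\mathbb P(U_x)>\alpha$, the Chernoff bound for the remaining samples shows that this has probability at most $e^{-u}$. A union bound completes the proof. ∎

Since $\widetilde X\subseteq\widehat X_{\mathtt{DCP}}(\theta)$, the rounded program also keeps the guarantee of Theorem III.3.

## VII. Conclusion

We showed that a margin dimension of the unsafe sets determines the minimal safe radius of a Wasserstein DRCCP, and that the DRCCP with such a radius is minimax optimal among data-driven rules. For a fixed risk level, both statements are exact up to constants. Together with Section VI, this answers the finite sample question posed in [1]. Scenario guarantees are governed by the number of decision variables. The guarantees of exact DRCCPs are governed by the geometry of the unsafe sets, and a rounded DRCCP has both.

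Three points remain open: the factor $\log(1/\alpha)$ between our bounds, the factor $\log(2K)$ in Proposition V.1, and numerical constants small enough for tuning the radius in practice.
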